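# Coordinating Pricing and Inventory Replenishment under Convex Ordering Costs: The Minimax Regret of Nonparametric Demand Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm prices and replenishes a non-perishable product over $T$ periods and backlogs shortages. It does not know how the demand distribution depends on price, nor whether the randomness is additive, multiplicative or neither. Its ordering cost is convex: the marginal cost of a large order exceeds that of a small one by a premium $w\ge 0$. When $w>0$, the optimal price responds to inventory. For demand that is $\beta$-smooth in price, $\beta\ge2$, and under regularity and unimodality conditions, we prove that the minimax cumulative regret against the optimal dynamic policy has order

$$\min\{\sqrt T,\ w^{-2}\log(2+Tw^4)\}+\big(T^3w^{2\beta-2}\big)^{1/(2\beta+1)}.$$

The upper and lower bounds match up to constants that depend on neither $T$ nor $w$. For a fixed positive premium, the familiar rate $\sqrt T$ is replaced by $T^{3/(2\beta+1)}$, which is worse if $\beta<5/2$ and better if $\beta>5/2$. Our algorithm then stops experimenting after finitely many periods and learns from the price changes that its own inventory induces.

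**Keywords:** dynamic pricing, inventory control, demand learning, convex ordering cost, minimax regret.

## 1 Introduction

A manufacturer that runs short of stock can pay for overtime, or it can raise its price. When additional units cost more, the best response uses both remedies, and the price becomes a function of inventory. Models of this kind go back to Zabel (1972); see also Federgruen and Heching (1999). They take the demand distribution as known.

Chen, Chao and Ahn (2019), henceforth CCA, removed this requirement for linear ordering costs and for additive or multiplicative demand. Their algorithm has cumulative regret $O(\sqrt T)$. They concluded that the linear approximation of Besbes and Zeevi (2015) suffices for the joint problem, and that pricing determines the regret rate. They also asked whether a linear model can succeed when the structure of demand is unknown.

In their model, however, an informed firm posts the same price in every period. This paper determines the cost of learning a price that responds to inventory, with no additive or multiplicative structure. The answer includes the following regimes.

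| Premium | Order of minimax cumulative regret |
|---|---|
| $w\le T^{-1/4}$ | $\sqrt T$ |
| $T^{-1/4}\le w\le T^{-1/(2\beta)}$ | $w^{-2}\log(2+Tw^4)$ |
| fixed $w>0$ | $T^{3/(2\beta+1)}$ |

**Positioning of this paper.** Chen, Chao and Shi (2021) and Chen, Wang and Zhou (2024) extend nonparametric learning to lost sales, where the benchmark is still one price and one base-stock level. Han et al. (2026) add contexts in a model without carry-over. The closest work with an inventory-dependent benchmark is Chen, Simchi-Levi, Wang and Zhou (2022), who obtain $\tilde O(\sqrt T)$ regret with a fixed ordering cost and a parametric demand curve.

That inventory can supply exploration was shown by den Boer and Zwart (2015), for parametric demand and repeated selling seasons without replenishment. The exponent $3/(2\beta+1)$ reflects the classical rate for estimating a derivative (Stone 1982). Chai, Duan, Fan and Wang (2026) obtain it in contextual pricing with a known utility function, using local polynomials and exogenous i.i.d. features that are assumed to be diverse. An inverse-square law for regret appears in the work of Bu, Simchi-Levi and Xu (2022) on pricing with offline data. We know of no earlier minimax rate for our problem.

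**Challenges and contributions.** Three difficulties are absent from CCA.

1. The firm must learn a price curve, a stock curve and a value function, each depending on the others.
2. The variation in prices is produced by the policy being learned, and the system is never reset.
3. Without a known structure, the random errors cannot be recovered from demand data, even after centering.

Our contributions are as follows.

(i) We give an algorithm and a matching lower bound for the whole transition from static to inventory-dependent pricing, with no logarithmic gap.

(ii) The two conclusions of CCA turn out to depend on the linearity of the ordering cost. For fixed $w>0$ and twice differentiable demand, every policy has worst-case regret of order at least $T^{3/5}$. Any policy that fixes its prices stage by stage, as theirs does, has linear regret.

(iii) For $w=0$ we answer their question on unknown structure. Under our regularity conditions, straight lines attain $O(\sqrt T)$ regret if they are fitted to realized payoffs rather than to demand.

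**Approaches to designing the algorithm.** We combine finite differences (Kiefer and Wolfowitz 1952), local polynomials, and updates on several time scales (Borkar 1997). Geometrically growing stages, with one contraction step in each, come from Besbes and Zeevi (2015) and CCA. The lower bound uses Assouad's method (see Tsybakov 2009) and, following Keskin and Zeevi (2014), the van Trees inequality. Our main device is to index decisions by the shadow price of inventory and to bound the slopes of the resulting curves. Every policy of this form, however inaccurate, generates the data needed to improve it.

**Organization of this paper.** Section 2 contains the model and the algorithm, and Section 3 the results. Section 4 derives the theorems from intermediate statements, and Section 5 concludes. Appendices A–C prove those statements and verify the examples.

## 2 Problem Formulation and Learning Algorithm

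In period $t$ the firm observes its net inventory $x_t$, with $x_1=0$. It chooses a price $p_t\in\mathcal P=[p^l,p^h]$ and a level $y_t\in\mathcal Y=[y^l,y^h]$ with $y_t\ge x_t$. Here $p^l<p^h$ and $0<y^l<y^h$. Write $a_t=(p_t,y_t)$ and $\mathcal A=\mathcal P\times\mathcal Y$.

Given the past, demand $D_t$ has an unknown distribution function $F(p_t,\cdot)$, density $f(p_t,\cdot)$ and mean $\lambda(p_t)$. We write $D(p)$ for a generic demand at price $p$. Demand is observed, and $x_{t+1}=y_t-D_t$. The profit of the period is

$$p_tD_t-c(y_t-x_t)-\ell(y_t-D_t),\qquad \ell(x)=hx^++b(-x)^+,$$

where $h,b>0$. A policy may depend on the past and on independent randomization.

The ordering cost $c=w\phi$ is known, and $0\le w<b$. The function $\phi$ is convex, vanishes on $(-\infty,q_1]$, and has slope one on $[q_2,\infty)$, where $0<q_1\le q_2$. As in CCA, the regular unit cost is normalized to zero. For example, $\phi(q)=(q-q_1)^+$ describes a regular capacity $q_1$ with overtime premium $w$.

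**Clairvoyant's problem.** We describe the solution through the marginal value of inventory. Fix $y^\circ\in(y^l,y^h)$ and put

$$\underline x=y^l-q_2,\qquad \bar v(x)=w\min\Big\{1,\frac{(y^h-x)^+}{y^h-y^\circ}\Big\},\qquad \bar y(m)=y^h-(y^h-y^\circ)\frac mw,$$

with $\bar y=y^h$ if $w=0$. Then $\bar v(\bar y(m))=m$ for $m\in[0,w]$.

Let $\mathcal V$ be the convex set of continuous nonincreasing functions $v$ with $0\le v\le\bar v$ and $v=w$ on $(-\infty,\underline x]$. For $v\in\mathcal V$, let $V_v(x)=\int_{\underline x}^xv$ and $U_v=V_v-\ell$, and let $u_v$ be the right derivative of the concave function $U_v$. For a *shadow price* $m\in[0,w]$, define

$$G_v(p,y)=p\lambda(p)+\mathbb E\,U_v(y-D(p)),\qquad Q_{v,m}(p)=\max_{y\in\mathcal Y}\{G_v(p,y)-my\}.$$

Let $y_v(p,m)$ attain this maximum, let $P_v(m)$ maximize $Q_{v,m}$, and put $Y_v(m)=y_v(P_v(m),m)$.

For a continuous strictly decreasing curve $Y$ on $[0,w]$, let $\mu_Y(x)$ be the solution $m$ of

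$$m\in\partial c\big(Y(m)-x\big).\tag{1}$$

Thus the shadow price equals the marginal cost of the order placed.

Section 4 shows that these objects are well defined and that the map $\mathcal Tv=\mu_{Y_v}$ has a unique fixed point $v^*$. Put $P^*=P_{v^*}$ and $Y^*=Y_{v^*}$. The decision rule

$$a^*(x)=(p^*(x),y^*(x))=\big(P^*(v^*(x)),\,Y^*(v^*(x))\big)$$

is optimal up to a loss that is bounded in $T$.

**Learning algorithm.** The inputs are the smoothness $\beta$, constants $A_1,A_2,A_3\ge1$, and a step size $\tau\in(0,1)$. Let $k=\lceil\beta\rceil-1$, and define two sets of curves on $[0,w]$:

- $\mathcal C_P$ contains the $\mathcal P$-valued curves with difference quotients in $[1/A_1,A_1]$.
- $\mathcal C_Y$ contains the curves with $y^l\le Y\le\bar y$ and difference quotients in $[-A_2,-1/A_2]$.

Let $\nu$ be the equal mixture of the uniform law on $[0,w]$ and the law of $c'(q)$ for $q$ uniform on $[q_1-1,q_2+1]$. If $w=0$, then $\nu$ is a point mass. Write $\|\cdot\|$ for the norm of $L^2(\nu)$. Both sets are convex and compact in that space. Denote the projections onto them by $\Pi_P$ and $\Pi_Y$.

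Stage $i$ has $n_i=2\lceil(1+\tau^6)^i\rceil$ periods. It is a *testing stage* if $w<n_i^{-1/4}$, and a *free stage* otherwise.

### Shadow-Price Algorithm (SPA)

**Initialization.** Choose $P_1\in\mathcal C_P$ and $Y_1\in\mathcal C_Y$, and set $v_1=\mu_{Y_1}$. Carry out the following steps for $i=1,2,\dots$

**Step 1. Pricing and ordering.** In each period of stage $i$, compute $m_t=\mu_{Y_i}(x_t)$ and set $y_t=\max\{x_t,Y_i(m_t)\}$.

- In a free stage, charge $P_i(m_t)$.
- In a testing stage, charge $P_i(0)$ in the first half and $P_i(0)\pm\delta_i$ in the second. Here $\delta_i=\frac12(p^h-p^l)n_i^{-1/4}$, and the sign is chosen to keep the price in $\mathcal P$.

**Step 2. Estimating marginal payoffs.** For each $m\in[0,w]$, form two responses in every period of the stage:

$$Z_t^1=p_tD_t+U_{v_i}(Y_i(m)-D_t),\qquad Z_t^2=u_{v_i}(Y_i(m)-D_t).$$

Fit each response as a function of price.

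- In a testing stage, use the line through the average responses at the two prices.
- In a free stage, divide $[P_i(0),P_i(w)]$ into $L_i=\lceil(n_iw^{2\beta})^{1/(2\beta+1)}\rceil$ equal blocks. Divide the block containing $P_i(m)$ into $2k+1$ equal parts, and call the $k+1$ odd-numbered parts *cells*. Use the polynomial of degree at most $k$ whose residuals sum to zero in each cell. If one of these cells contains no observation, use the zero polynomial.

Let $\hat g_i^p(m)$ be the derivative of the first fit at $P_i(m)$, and $\hat g_i^y(m)$ the value of the second fit there. Truncate both to $[-A_3,A_3]$.

**Step 3. Updating the curves.** With $\mathrm{id}(m)=m$, set

$$Y_{i+1}=\Pi_Y\big[Y_i+\tau(\hat g_i^y-\mathrm{id})\big],\qquad P_{i+1}=\Pi_P\big[P_i+\tau^3\hat g_i^p\big],\qquad v_{i+1}=(1-\tau^5)v_i+\tau^5\mu_{Y_i}.$$

**Algorithm overview.** The two responses have conditional means $G_{v_i}(p_t,Y_i(m))$ and $\partial_yG_{v_i}(p_t,Y_i(m))$, whatever the structure of demand. In a free stage, estimates are needed only at prices that the current policy charges, so there is no extrapolation. SPA does not use $T$.

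**Performance metrics.** The regret $R(\pi,T)$ is the optimal expected $T$-period profit when $F$ is known, minus the expected profit of $\pi$. It is cumulative, whereas CCA divide by $T$.

## 3 Main Results

For a function $S$ on $\mathcal P$, write $\|S\|_\beta\le M$ if $S,S',\dots,S^{(k)}$ are bounded by $M$ and $S^{(k)}$ is $(\beta-k)$-Hölder with constant $M$. Let $\Xi=[\min\{y^l,q_1/2\},\,y^h+q_2]$.

**Assumption 1.** For known $M\ge1$ and $\beta\ge2$, the following hold for all $p\in\mathcal P$.

(i) $D(p)\ge0$ and $\mathbb E D(p)^2\le M$. The first and second partial derivatives of $F$ are continuous and bounded by $M$ on $\mathcal P\times\mathbb R$.

(ii) $\|\lambda\|_\beta\le M$, and $\|F(\cdot,\xi)\|_\beta\le M$ for every $\xi$.

(iii) $\partial_pF\ge0$ everywhere, $\partial_pF\ge1/M$ on $\mathcal A$, and $f\ge1/M$ on $\mathcal P\times\Xi$.

(iv) $(h+b)F(p,y^l)\le b-w$ and $(h+b)F(p,y^\circ)\ge b+w\lambda(p)/(y^h-y^\circ)$.

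(v) For each $v\in\mathcal V$ and $m\in[0,w]$, the point $P_v(m)$ is interior to $\mathcal P$, and
$$Q_{v,m}'(p)\,(P_v(m)-p)\ge(P_v(m)-p)^2/M.$$

(vi) Either $\phi'$ is $M$-Lipschitz, or $w\ge1/M$, or $w=0$.

Condition (iii) says that demand decreases stochastically in price and can fall on either side of the regular capacity. Condition (iv) says that $\mathcal Y$ is wide enough. Condition (v) is a quantitative form of the unimodality used by CCA. Condition (vi) allows every $\phi$ when $w$ is fixed; smoothness of $\phi$ matters only for uniformity as $w\to0$.

We need no counterpart of the two-sided curvature bound in Assumption 1(ii) of CCA. On the other hand, we require a smooth density, so neither set of assumptions contains the other.

**Example 1.** In (a) and (b), suppose that (i)–(iv) hold. Then (v) holds for sufficiently large $M$.

(a) *Additive, multiplicative and mixed demand.* Let $D(p)=\lambda(p)\epsilon+\epsilon'$, where $\epsilon\ge0$ and $\epsilon'$ are independent with means $1$ and $0$. Suppose that $\lambda'\le-\kappa<0$. Suppose also that the marginal revenue $\psi(p)=p+\lambda(p)/\lambda'(p)$ has difference quotients at least $\kappa$, with $\psi(p^l)<0$ and $\psi(p^h)>b+w$.

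(b) *Arbitrary structure.* Let $\lambda\in C^2$, and let $Q_0(p)=\max_{y\in\mathcal Y}\{p\lambda(p)-\mathbb E\ell(y-D(p))\}$ be the single-period profit. Suppose that $Q_0''\le-\kappa<0$, $Q_0'(p^l)\ge\kappa$, $Q_0'(p^h)\le-\kappa$, and $w$ is sufficiently small.

(c) *Lognormal demand.* Let $\mathcal P=[1/2,\,2+2b]$ and
$$D(p)=e^{-p+\theta(p)}\epsilon,\qquad \log\epsilon\sim N(-1/2,1),\qquad \theta\in\Theta:=\{\theta\in C^\infty(\mathcal P):\|\theta\|_\beta\le1/4\}.$$
Given $h,b,\phi,\beta$ and $\bar w<b$, one choice of $\mathcal Y$ and $y^\circ$, with any sufficiently large $M$, satisfies (i)–(v) for all $\theta\in\Theta$ and $w\le\bar w$.

Throughout, $K\ge1$ is a constant that may change between occurrences. All constants depend only on $h,b,\mathcal P,\mathcal Y,y^\circ,q_1,q_2,M,\beta$, and never on $w$, $T$ or $F$. With $0^{-2}=\infty$, define

$$\mathcal R_1(T)=\min\{\sqrt T,\,w^{-2}\log(2+Tw^4)\},\qquad \mathcal R_2(T)=\big(T^3w^{2\beta-2}\big)^{1/(2\beta+1)},$$

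and let $r(n)=\min\{\sqrt n,w^{-2}\}+\mathcal R_2(n)$.

**Theorem 1 (Policy Convergence).** *There are constants $A_1,A_2,A_3,\tau$ such that, under Assumption 1, SPA satisfies*
$$\mathbb E\|P_i-P^*\|^2+\mathbb E\|Y_i-Y^*\|^2\le K\,r(n_i)/n_i\qquad\text{for all }i\ge1.$$

**Theorem 2 (Regret Upper Bound).** *With the same constants, under Assumption 1,*
$$R(\mathrm{SPA},T)\le K\big(\mathcal R_1(T)+\mathcal R_2(T)\big)\qquad\text{for all }T\ge1.$$

**Theorem 3 (Regret Lower Bound).** *In Example 1(c) there are constants $K$ and $T_0$ such that, for every $w\le\bar w$ satisfying (vi), every $T\ge T_0$ and every policy $\pi$,*
$$\sup_{\theta\in\Theta}R(\pi,T)\ge\big(\mathcal R_1(T)+\mathcal R_2(T)\big)/K.$$

The policy in Theorem 3 may know $T$, the multiplicative structure and the law of $\epsilon$. None of this knowledge improves the worst-case rate.

The two terms express opposite effects of the premium. Optimal prices fill an interval whose length has order $w$. A longer interval reveals the slope of demand at lower cost, which reduces $\mathcal R_1$. It also enlarges the part of the demand curve that must be learned, which increases $\mathcal R_2$. For $\beta>2$ the regret is therefore not monotone in $w$. At $w=T^{-1/(2\beta)}$ it has order $T^{1/\beta}\log T$, below both $\sqrt T$ and $T^{3/(2\beta+1)}$.

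The last theorem shows that, beyond the threshold $w\asymp T^{-1/4}$, a firm that ignores inventory when pricing loses more than $\sqrt T$.

**Theorem 4 (Cost of Not Coordinating).** *Let Assumption 1 hold. Suppose that, in a fixed set of at least $T/2$ periods $t\in\{2,\dots,T\}$, the policy $\pi$ determines $p_t$ before observing $D_{t-1}$. Then $R(\pi,T)\ge w^2T/K-K$, even if $\pi$ knows $F$.*

## 4 Sketches of Proofs

The lemmas and propositions of this section are proved in Appendices A and B. For $v,\tilde v\in\mathcal V$, define

$$\|v-\tilde v\|_*=\sup(V_v-V_{\tilde v})-\inf(V_v-V_{\tilde v}).$$

This lies between $\sup|V_v-V_{\tilde v}|$ and $\int|v-\tilde v|$. Also let

$$\Gamma_{v,m}(p,y)=Q_{v,m}(P_v(m))-\big(G_v(p,y)-my\big).$$

### 4.1 Proof of Theorem 1

The first lemma fixes $A_1,A_2,A_3$.

**Lemma 1.** *There are constants $A_1,A_2,A_3$ such that the following hold for all $v,\tilde v\in\mathcal V$, $m\in[0,w]$ and $(p,y)\in\mathcal A$.*

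*(a) $\nabla G_v$ is bounded by $A_3$ and is $K$-Lipschitz. Both $\|G_v(\cdot,y)\|_\beta$ and $\|\partial_yG_v(\cdot,y)\|_\beta$ are at most $K$.*

*(b) For some $s_1,s_2\in[1/K,K]$ depending on the arguments,*
$$\partial_yG_v(p,y)-m=s_1\big(y_v(p,m)-y\big),\qquad \partial_pG_v(p,y_v(p,m))=s_2\big(P_v(m)-p\big).$$

*(c) $y_v$ is $K$-Lipschitz and $P_v\in\mathcal C_P$. For every $P\in\mathcal C_P$, the curve $m\mapsto y_v(P(m),m)$ belongs to $\mathcal C_Y$.*

*(d) $|y_v(p,m)-y_{\tilde v}(p,m)|+|P_v(m)-P_{\tilde v}(m)|\le K\|v-\tilde v\|_*$.*

*(e) $\Gamma_{v,m}(p,y)$ lies between $1/K$ and $K$ times $|(p,y)-(P_v(m),Y_v(m))|^2$.*

**Lemma 2.** *Let $Y,\tilde Y\in\mathcal C_Y$.*

*(a) Relation (1) has a unique solution. The function $\mu_Y$ belongs to $\mathcal V$ and is $Kw$-Lipschitz. It equals $w$ for $x\le Y(w)-q_2$ and $0$ for $x\ge Y(0)-q_1$. If $x\le Y(0)$, then $x\le Y(\mu_Y(x))\le Y(0)$.*

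*(b) $\|\mu_Y-\mu_{\tilde Y}\|_*\le K\|Y-\tilde Y\|$.*

*(c) If $x$ is random with density at most $M$, then the law of $\mu_Y(x)$ is at most $K\nu$.*

Define
$$W_v(x)=\max_{(p,y)\in\mathcal A}\{G_v(p,y)-c(y-x)\},\qquad \Delta(x,p,y)=W_{v^*}(x)-G_{v^*}(p,y)+c(y-x),$$
and let $\alpha=y^l/M$.

**Proposition 1.** *We have $\|\mathcal Tv-\mathcal T\tilde v\|_*\le(1-\alpha)\|v-\tilde v\|_*$, and $\mathcal T$ has a unique fixed point. Every policy satisfies*
$$\Big|R(\pi,T)-\sum_{t=1}^T\mathbb E\Delta(x_t,a_t)\Big|\le K.\tag{2}$$
*Moreover, for $a=(p,y)\in\mathcal A$ and every $m\in\partial c(y-x)$,*
$$|a-a^*(x)|^2/K\le\Delta(x,a)\le\Gamma_{v^*,m}(a)\le K.\tag{3}$$

The next result shows that inventory fluctuations visit every cell, whether or not the current curves are accurate.

**Proposition 2.** *Let $N_C$ count the prices of a free stage $i$ that fall in a given cell $C$. Conditionally on the history before the stage,*
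$$\mathbb P\{N_C<n_i/(KL_i)\}\le KL_i/n_i.$$

Let $\zeta_i$ be the $L^2(\nu)$ norm of $m\mapsto(\hat g_i^p(m),\hat g_i^y(m))-\nabla G_{v_i}(P_i(m),Y_i(m))$.

**Proposition 3.** *The fits in Step 2 are well defined, and $\mathbb E\zeta_i^2\le Kr(n_i)/n_i$.*

We compare each curve with its best response to the more slowly moving ones. Put $\check Y_i(m)=y_{v_i}(P_i(m),m)$ and
$$\mathcal E_i=\tau^2\|Y_i-\check Y_i\|+\tau\|P_i-P_{v_i}\|+\|v_i-v^*\|_*.$$

**Proposition 4.** *If $\tau$ is a sufficiently small constant, then $\mathcal E_{i+1}\le\varrho\,\mathcal E_i+K\zeta_i$ for a constant $\varrho>0$ with $\varrho\sqrt{1+\tau^6}<1$.*

Fix such a $\tau$. Since $\mathcal E_1\le K$, Minkowski's inequality gives
$$(\mathbb E\mathcal E_i^2)^{1/2}\le K\varrho^{i-1}+K\sum_{j<i}\varrho^{i-1-j}\sqrt{r(n_j)/n_j}\le K\sqrt{r(n_i)/n_i}.$$
The last step uses $n_i/n_j\le2(1+\tau^6)^{i-j}$ and the facts that $r$ is nondecreasing and $r\ge\min\{1,b^{-2}\}$. By Lemma 1(c) and (d), $\|P_i-P^*\|+\|Y_i-Y^*\|\le K\mathcal E_i$. This proves Theorem 1. ∎

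### 4.2 Proof of Theorem 2

By Lemma 2(a), the periods of stage $i$ with $x_t>Y_i(0)$ form an initial segment of the stage, during which nothing is ordered. Each demand exceeds $q_1/2$ with conditional probability at least $1/K$, and $x_t\le y^h$. The segment therefore has expected length at most $K$. By (3), this segment and the first period of the stage contribute at most $K$ to the sum in (2).

In every other period, $y_t=Y_i(m_t)$ and $m_t\in\partial c(y_t-x_t)$. Hence (3) and Lemma 1(e) give
$$\Delta(x_t,a_t)\le K\Big[(P_i-P^*)^2(m_t)+(Y_i-Y^*)^2(m_t)+(p_t-P_i(m_t))^2\Big].$$
The last term vanishes in a free stage. In a testing stage it is at most $(\delta_i+A_1w)^2\le Kr(n_i)/n_i$.

After the first period of the stage, $x_t$ has density at most $M$ given the history before the stage. By Lemma 2(c) and Theorem 1, the whole stage therefore contributes at most $Kr(n_i)$.

The stages that begin by time $T$ have $n_i\le KT$. Summing geometric series gives $\sum_i\mathcal R_2(n_i)\le K\mathcal R_2(T)$ and $\sum_i\min\{\sqrt{n_i},w^{-2}\}\le K\sqrt T$. The second sum is also at most $Kw^{-2}\log(2+Tw^4)$. Indeed, the testing stages contribute at most $Kw^{-2}$ in total, and there are at most $K\log(2+Tw^4)$ free stages. ∎

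### 4.3 Proofs of Theorems 3 and 4

Let $\mathcal L=\sum_{t\le T}\mathbb E|a_t-a^*(x_t)|^2$. Proposition 1 gives
$$R(\pi,T)\ge\mathcal L/K-K.\tag{4}$$

The firm controls its inventory, so we must show that it cannot cheaply avoid the states at which pricing is difficult. Put $X=[Y^*(w)-q_2,\;Y^*(w)-3q_1/4]$. Call period $t$ *good* if $y_t\ge Y^*(w)-q_1/4$, and *bad* otherwise.

**Lemma 3.** *The function $p^*$ is $Kw$-Lipschitz, and $p^*(X)$ is an interval of length at least $w/K$. After a good period, the next inventory level has conditional density at least $1/M$ on $X$. In a bad period, $|a_t-a^*(x_t)|\ge q_1/4$.*

Let $w>0$. By Lemma 3, for every number $p$ there is a subset of $X$ of length at least $1/K$ on which $|p^*(x)-p|\ge w/K$. Take a period $t$ as in Theorem 4. Distinguishing whether period $t-1$ is good or bad, we obtain
$$\mathbb E|a_{t-1}-a^*(x_{t-1})|^2+\mathbb E|a_t-a^*(x_t)|^2\ge w^2/K.$$
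Summing and using (4) proves Theorem 4, which is trivial for $w=0$. ∎

For Theorem 3, write $a_\theta=(p_\theta,y_\theta)$, $v_\theta$ and $\mathcal L_\theta$ for $a^*$, $v^*$ and $\mathcal L$ under $\theta\in\Theta$. A change in $\theta$ alters the value function at all states. The following result shows that this cannot hide a change in the local slope of demand.

**Proposition 5.** *Let $\theta,\tilde\theta\in\Theta$. Let $I\subset\mathcal P$ contain the ranges of $p_\theta$ and $p_{\tilde\theta}$, and put $\varepsilon=\sup_I|\theta-\tilde\theta|$. For every $x$,*
$$|a_\theta(x)-a_{\tilde\theta}(x)|\le K\|\theta-\tilde\theta\|_{C^1(\mathcal P)},\tag{5}$$
$$|(\theta-\tilde\theta)'(p_\theta(x))|\le K\big(|a_\theta(x)-a_{\tilde\theta}(x)|+\varepsilon\big).\tag{6}$$

**Proposition 6.** *There are positive constants $w_0$, $K_1$ and $T_0$ such that, for $T\ge T_0$ and every policy:*

*(a) if $w\le w_0$, then $\sup_\theta\mathcal L_\theta\ge\mathcal R_1(T)/K$;*

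*(b) if $Tw^{2\beta}\ge K_1$, then $\sup_\theta\mathcal L_\theta\ge\mathcal R_2(T)/K$.*

If $w>w_0$ and $T$ is large, then (b) applies and $\mathcal R_1\le K\mathcal R_2$. If $w\le w_0$, then (a) applies. In that case either (b) applies too, or $Tw^{2\beta}<K_1$. The latter implies $\mathcal R_2\le K\mathcal R_1$, because $\mathcal R_2=0$ for $w=0$, and otherwise
$$\mathcal R_2(T)=w^{-2}(Tw^{2\beta})^{\frac3{2\beta+1}}=T^{1/\beta}(Tw^{2\beta})^{\frac{\beta-1}{\beta(2\beta+1)}}.$$

Thus $\sup_\theta\mathcal L_\theta\ge(\mathcal R_1+\mathcal R_2)/K$ in all cases. Considering $w\le T^{-1/8}$ and $w>T^{-1/8}$ separately shows that $\mathcal R_1(T)\ge(\log T)/K$. The additive constant in (4) is therefore absorbed by enlarging $T_0$. This proves Theorem 3. ∎

## 5 Conclusion

When price responds to inventory, the ordering cost changes the rate at which a firm can learn. We determined this rate for every smoothness level $\beta\ge2$, uniformly in the premium and without a structural model of demand. The $\sqrt T$ rate of CCA is the endpoint at which the optimal price stops moving.

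The analysis has limits. SPA uses $\beta$ and $M$, and its step sizes were chosen for the proof rather than for practice. The condition $w<b$ excludes a hard capacity. Lost sales also remain open, since the responses in Step 2 require uncensored demand.

## Appendix A: Proofs for the Upper Bound

**Proof of Lemma 1.** The positive measure $\rho_v=-du_v$ has mass $h+b+w$, is supported in $[\min\{0,\underline x\},y^h]$, and has an atom $h+b$ at zero. We have
$$U_v(x)=(b+w)x-w\underline x-\int(x-z)^+\rho_v(dz).$$
Therefore
$$G_v(p,y)=(p-b-w)\lambda(p)+(b+w)y-w\underline x-\int\!\!\int_0^{y-z}F(p,\xi)\,d\xi\,\rho_v(dz),\tag{7}$$
$$\partial_yG_v(p,y)=b+w-\int F(p,y-z)\,\rho_v(dz)=\mathbb Ev(y-D(p))+b-(h+b)F(p,y).$$
Part (a) follows from Assumption 1(i) and (ii). The atom of $\rho_v$ and Assumption 1(iii) give
$$-K\le\partial_{yy}G_v\le-1/K,\qquad -K\le\partial_{py}G_v\le-1/K\qquad\text{on }\mathcal A.\tag{8}$$

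By Assumption 1(iv), $\partial_yG_v(p,y^l)\ge w\ge m$. Since $v\le\bar v$,
$$\mathbb Ev(\bar y(m)-D(p))\le m+\frac{w\lambda(p)}{y^h-y^\circ}.$$
As $\bar y(m)\ge y^\circ$, the same assumption gives $\partial_yG_v(p,\bar y(m))\le m$. Thus $y_v(p,m)$ is the unique root of $\partial_yG_v=m$ in $\mathcal Y$, and it lies in $[y^l,\bar y(m)]$. By (8), the first identity in (b) holds, and the difference quotients of $y_v$ in each argument lie in $[-K,-1/K]$.

The envelope theorem gives $Q_{v,m}'(p)=\partial_pG_v(p,y_v(p,m))$. This function is $K$-Lipschitz in $p$, and by Assumption 1(v) it vanishes at $P_v(m)$. Together with the inequality in (v), this proves the second identity in (b).

For $m'>m$, (8) shows that $Q_{v,m'}'(P_v(m))/(m'-m)\in[1/K,K]$. By (b), the difference quotients of $P_v$ then lie in $[1/A_1,A_1]$ for a constant $A_1$. The bounds on $y_v$ now supply $A_2$, which proves (c).

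For (d), let $N=V_v-V_{\tilde v}$, which vanishes on $(-\infty,\underline x]$. Then
$$(G_v-G_{\tilde v})(p,y)=\int_{\underline x}^{y^h}N(x)f(p,y-x)\,dx.$$
Since $\nabla f$ is bounded, $|\nabla G_v-\nabla G_{\tilde v}|\le K\|v-\tilde v\|_*$. The first identity in (b) turns this into the bound on $y_v-y_{\tilde v}$. It follows that $|Q_{v,m}'-Q_{\tilde v,m}'|\le K\|v-\tilde v\|_*$, and the second identity bounds $P_v-P_{\tilde v}$.

The upper bound in (e) holds because the gradient of $\Gamma_{v,m}$ is Lipschitz and vanishes at $(P_v(m),Y_v(m))$. Integrating the identities in (b) gives
$$K\,\Gamma_{v,m}(p,y)\ge(p-P_v(m))^2+(y-y_v(p,m))^2.$$
This implies the lower bound, because $y_v$ is Lipschitz. ∎

**Proof of Lemma 2.** The case $w=0$ is immediate, so let $w>0$. The convex conjugate $c^*$ has domain $[0,w]$. Relation (1) is the optimality condition for maximizing the continuous, strictly concave function $\int_0^mY-mx-c^*(m)$ on that interval. It therefore has exactly one solution.

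Take $x<x'$, with solutions $m,m'$ and orders $q=Y(m)-x$, $q'=Y(m')-x'$. If $m'>m$, then $q'<q$, which contradicts the monotonicity of $\partial c$. Hence $m'\le m$, and then $q'\le q$. Both brackets in
$$[Y(m')-Y(m)]+[q-q']=x'-x$$
are therefore nonnegative. This gives $m-m'\le A_2(x'-x)$. If $\phi'$ is $M$-Lipschitz, it also gives $m-m'\le wM(x'-x)$. By Assumption 1(vi), $\mu_Y$ is $Kw$-Lipschitz.

The values of $\mu_Y$ on the two half-lines follow directly from (1). If $m=\mu_Y(x)>0$, then $Y(m)-x\ge q_1$. In particular $x<\bar y(m)$, so $m\le\bar v(x)$. This shows that $\mu_Y\in\mathcal V$. It also proves the last claim in (a), since $Y(\mu_Y(x))=Y(0)$ when $\mu_Y(x)=0$.

For $0\le m<w$, let $q^+(m)=\max\{q:m\in\partial c(q)\}$. Then
$$\{x:\mu_Y(x)>m\}=\big(-\infty,\;Y(m)-q^+(m)\big).$$
By Fubini's theorem, $\int|\mu_Y-\mu_{\tilde Y}|\,dx=\int_0^w|Y-\tilde Y|\,dm\le2w\|Y-\tilde Y\|$, which proves (b).

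For $0\le m<m'<w$, the set $\{m<\mu_Y\le m'\}$ has length
$$Y(m)-Y(m')+q^+(m')-q^+(m)\le K\nu\big((m,m']\big).$$
In addition, $\nu$ has atoms of mass at least $1/K$ at $0$ and $w$. This proves (c). ∎

**Proof of Proposition 1.** Fix $x$, and let $m=\mathcal Tv(x)$ and $(\hat p,\hat y)=(P_v(m),Y_v(m))$. Since $m\in\partial c(\hat y-x)$, for all $x'$ and all $(p,y)\in\mathcal A$,
$$G_v(p,y)-c(y-x')\le G_v(\hat p,\hat y)-c(\hat y-x)-\Gamma_{v,m}(p,y)+m(x'-x).\tag{9}$$
Taking $x'=x$ shows that $(\hat p,\hat y)$ attains $W_v(x)$. Maximizing over $(p,y)$ then shows that $\mathcal Tv(x)$ is a supergradient of $W_v$ at $x$. Since $\mathcal Tv$ is continuous, $W_v'=\mathcal Tv$.

For every $(p,y)\in\mathcal A$, Assumption 1(iii) gives
$$\mathbb P\{y-D(p)\le\underline x\}\ge\mathbb P\{D(p)\ge y^h-y^l+q_2\}\ge\alpha.$$
The function $N=V_v-V_{\tilde v}$ vanishes on $(-\infty,\underline x]$, so
$$(1-\alpha)\inf N\le\mathbb EN(y-D(p))\le(1-\alpha)\sup N.\tag{10}$$
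The middle term equals $G_v-G_{\tilde v}$. Hence $W_v-W_{\tilde v}$ obeys the same bounds, which proves the contraction property. By Lemma 2(b), the set $\{\mu_Y:Y\in\mathcal C_Y\}$ is compact under $\|\cdot\|_*$. It contains the range of $\mathcal T$, so there is a unique fixed point.

Write $V^*=V_{v^*}$. Then $W_{v^*}=V^*+g$ for a constant $g$, and the expected profit of any policy in period $t$ is
$$g+\mathbb EV^*(x_t)-\mathbb EV^*(x_{t+1})-\mathbb E\Delta(x_t,a_t).$$
The $V^*$ terms telescope, and $\mathbb E|V^*(x_t)|\le K$. We have $\Delta\ge0$, with equality under $a^*$. The rule $a^*$ is feasible by Lemma 2(a), because $x_1=0\le Y^*(0)$ and demand is nonnegative. This proves (2).

The first inequality in (3) follows from (9) and Lemma 1(e). For the second, substitute $c(y'-x)\ge c(y-x)+m(y'-y)$ in the maximum over $(p',y')$ that defines $W_{v^*}(x)$. The third follows from Lemma 1(e). ∎

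**Proof of Proposition 2.** Drop the stage index. Suppose that periods $t$ and $t+1$ belong to the stage and that $D_t\in[q_1/2,3q_1/4]$.

- If $y_t\le Y(0)$, then either $m_{t+1}=0$ and $y_{t+1}=Y(0)$, or the order is at least $q_1$ and $y_t+q_1/4\le y_{t+1}\le Y(0)$.
- If $y_t>Y(0)$, then $m_{t+1}=0$ and $y_{t+1}=\max\{y_t-D_t,Y(0)\}$.

In both cases the distance to $Y(0)$ becomes zero or falls by at least $q_1/4$. After $J=\lceil4(y^h-y^l)/q_1\rceil$ consecutive such demands, the level equals $Y(0)$. From any history, this event has probability at least $(q_1/(4M))^J$.

The following inventory level then has density at least $1/M$ on $[Y(w)-q_2,\,Y(0)-q_1]$. The $Kw$-Lipschitz map $P\circ\mu_Y$ sends this interval onto $[P(0),P(w)]$. A cell has length at least $w/(KL)$, so its preimage in the interval has length at least $1/(KL)$.

Thus each run of $J+2$ periods visits $C$ with conditional probability at least $\pi_0=1/(KL)$. Hence $N_C$ stochastically dominates a binomial variable with parameters $n'=\lfloor n/(J+2)\rfloor$ and $\pi_0$. If $n'\ge1$, Chebyshev's inequality gives $\mathbb P\{N_C<n'\pi_0/2\}\le4/(n'\pi_0)$, as required. If $n'=0$, the claim holds for any $K\ge J+2$. ∎

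**Proof of Proposition 3.** Condition on the history before the stage and drop the stage index. Fix $m$ and one of the two responses, and put $p=P(m)$. Then $Z_t=S(p_t)+\xi_t$, where $\|S\|_\beta\le K$ by Lemma 1(a), and the $\xi_t$ are martingale differences with conditional variance at most $K$. By Fubini's theorem, it suffices to bound the mean squared error of the truncated estimate by $Kr(n)/n$, uniformly in $m$.

*Testing stage.* Both test prices lie within $K\delta$ of $p$, and $S'$ is Lipschitz. Each of the two noise averages has second moment at most $K/n$. The value and the slope of the fitted line at $p$ therefore have mean squared error at most
$$K\big(\delta^2+(n\delta^2)^{-1}\big)\le Kn^{-1/2}\le Kr(n)/n.$$

*Free stage.* The block has length $H\in[w/(KL),\,Kw/L]$. Suppose that its cells are nonempty, and let $\Lambda$ be a polynomial of degree at most $k$. By the intermediate value theorem, the average $\bar\Lambda_C$ of $\Lambda$ over the prices in a cell $C$ equals $\Lambda(z_C)$ for some $z_C\in C$. These $k+1$ points are at least $H/(2k+1)$ apart. Lagrange's formula gives
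$$|\Lambda|+H|\Lambda'|\le K\max_C|\bar\Lambda_C|\qquad\text{on the block}.\tag{11}$$
The linear map from polynomials to cell averages is thus injective, and hence bijective. So the fit exists and is unique.

Apply (11) to the fit minus the Taylor polynomial of $S$ at $p$. The errors in value and slope are at most
$$K\big(H^{\beta-1}+H^{-1}\max_C|\bar\xi_C|\big),$$
where $\bar\xi_C$ is the average noise in $C$.

Let $N_0=n/(KL)$ be the threshold in Proposition 2. On the event $2^jN_0\le N_C<2^{j+1}N_0$, the noise sum in $C$ equals the sum stopped after $\lfloor2^{j+1}N_0\rfloor$ visits. The stopped sum is a martingale with second moment at most $K2^{j+1}N_0$. Therefore
$$\mathbb E\big[\bar\xi_C^2\,\mathbb 1\{N_C\ge N_0\}\big]\le\sum_{j\ge0}\frac{K2^{j+1}N_0}{(2^jN_0)^2}\le\frac{KL}n.$$

If some cell of the block has $N_C<N_0$, the truncated error is at most $2A_3$. Truncation never increases the error. By Proposition 2, the mean squared error is at most
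$$K\Big[\Big(\frac wL\Big)^{2\beta-2}+\frac{L^3}{nw^2}+\frac Ln\Big]\le\frac{KL^3}{nw^2}\le\frac{K\big(w^{-2}+\mathcal R_2(n)\big)}n=\frac{Kr(n)}n.$$
The first inequality uses $L^{2\beta+1}\ge nw^{2\beta}$ and $w<b$. ∎

**Proof of Proposition 4.** In this proof $K$ does not depend on $\tau$. Write
$$e_1=\|Y_i-\check Y_i\|,\qquad e_2=\|P_i-P_{v_i}\|,\qquad e_3=\|v_i-v^*\|_*,$$
and use primes for stage $i+1$.

Projections are nonexpansive, and $\check Y_i\in\mathcal C_Y$ and $P_{v_i},P_i\in\mathcal C_P$. For small $\tau$, Lemma 1(a) and (b) give
$$\begin{aligned}
\|Y_{i+1}-\check Y_i\|&\le(1-\tau/K)e_1+\tau\zeta_i,\\
\|P_{i+1}-P_{v_i}\|&\le(1-\tau^3/K)e_2+K\tau^3(e_1+\zeta_i),\\
\|P_{i+1}-P_i\|&\le K\tau^3(e_1+e_2+\zeta_i).
\end{aligned}$$

By Lemmas 2(b) and 1(c),
$$\|\mu_{Y_i}-\mathcal Tv_i\|_*\le K\|Y_i-Y_{v_i}\|\le K(e_1+e_2).$$
Proposition 1 then yields
$$e_3'\le(1-\alpha\tau^5)e_3+K\tau^5(e_1+e_2),\qquad \|v_{i+1}-v_i\|_*\le K\tau^5(e_1+e_2+e_3).$$

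By Lemma 1(c) and (d), the targets move by at most
$$\|\check Y_{i+1}-\check Y_i\|\le K\|P_{i+1}-P_i\|+K\|v_{i+1}-v_i\|_*,\qquad \|P_{v_{i+1}}-P_{v_i}\|\le K\|v_{i+1}-v_i\|_*.$$

Combining these bounds gives, for one constant $K$ and all small $\tau$,
$$\begin{aligned}
e_1'&\le(1-\tau/K)e_1+K\tau^3e_2+K\tau^5e_3+K\zeta_i,\\
e_2'&\le(1-\tau^3/K)e_2+K\tau^3e_1+K\tau^5e_3+K\zeta_i,\\
e_3'&\le(1-\tau^5/K)e_3+K\tau^5(e_1+e_2).
\end{aligned}$$

Add these with weights $\tau^2,\tau,1$. The terms $\tau^2e_1$, $\tau e_2$ and $e_3$ are multiplied by at most
$$1-\tau/K+2K\tau^2,\qquad 1-\tau^3/K+2K\tau^4,\qquad 1-\tau^5/K+2K\tau^6,$$
respectively. For small $\tau$, each factor is at most $\varrho=1-\tau^5/(2K)$, and $\varrho\sqrt{1+\tau^6}<1$. ∎

## Appendix B: Proofs for the Lower Bounds

**Proof of Lemma 3.** We have $p^*=P^*\circ\mu_{Y^*}$, so the Lipschitz bound follows from Lemmas 1(c) and 2(a).

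Let $w-\min\{w,q_1/(4A_2)\}\le m\le w$. Then $0\le Y^*(m)-Y^*(w)\le q_1/4$. Choose $q\in[q_1,q_2]$ with $m\in\partial c(q)$. The point $x=Y^*(m)-q$ lies in $X$, and $v^*(x)=m$. These values of $m$ fill an interval of length at least $w/K$, and the difference quotients of $P^*$ are at least $1/A_1$. This proves the claim about $p^*(X)$.

If period $t$ is good and $x\in X$, then $y_t-x\in[q_1/2,\,y^h+q_2]\subset\Xi$, which gives the density bound. The last claim holds because $y^*(x)\ge Y^*(w)$ for every $x$. ∎

**Proof of Proposition 5.** Let $\lambda_\theta$ be the mean demand under $\theta$, and let $G^\theta$ be the function $G_{v_\theta}$ under $\theta$. Put $N=V_{v_\theta}-V_{v_{\tilde\theta}}$. Since $U_v$ is $K$-Lipschitz, for $p\in I$,
$$\big|G^\theta(p,y)-G^{\tilde\theta}(p,y)-\mathbb E_\theta N(y-D(p))\big|\le K\varepsilon.$$
Under both models, the maximum defining $W_{v^*}$ can be restricted to $p\in I$. The difference of the two maxima equals $N$ plus a constant. By (10),
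$$\sup N-\inf N\le(1-\alpha)(\sup N-\inf N)+2K\varepsilon,$$
and so
$$\|v_\theta-v_{\tilde\theta}\|_*\le K\varepsilon.\tag{12}$$

For $j=0,1$, define
$$\chi_j(v,d,y)=\mathbb E\big[\epsilon^ju_v(y-d\epsilon)\big]=\int u_v(x)\,f_j\Big(\frac{y-x}d\Big)\frac{dx}d,$$
where $f_j(s)$ is $s^j$ times the lognormal density. The function $f_j$ is smooth on $\mathbb R$, and it and its derivatives decay faster than any power. The mean demand $d$ stays in a compact subset of $(0,\infty)$. As $u_v$ is bounded, $\chi_j$ is bounded and $K$-Lipschitz in $(d,y)$. Integration by parts shows that it is also $K$-Lipschitz in $v$ under $\|\cdot\|_*$. We have
$$\partial_yG^\theta=\chi_0(v_\theta,\lambda_\theta(p),y),\qquad \partial_pG^\theta=\lambda_\theta'(p)\Big[p-\frac1{1-\theta'(p)}-\chi_1(v_\theta,\lambda_\theta(p),y)\Big].\tag{13}$$

By (12) and (13), $|\nabla(G^\theta-G^{\tilde\theta})|\le K\|\theta-\tilde\theta\|_{C^1}$ on $\mathcal A$. Put $a=a_\theta(x)$ and $\tilde a=a_{\tilde\theta}(x)$. Apply the first inequality in (3) to $\tilde a$ under $\theta$ and to $a$ under $\tilde\theta$, and add. The ordering costs cancel, leaving
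$$|a-\tilde a|^2/K\le(G^\theta-G^{\tilde\theta})(a)-(G^\theta-G^{\tilde\theta})(\tilde a)\le K\|\theta-\tilde\theta\|_{C^1}|a-\tilde a|.$$
This proves (5).

By Lemma 1(b), the bracket in (13) vanishes at $a$ under $\theta$, and at $\tilde a$ under $\tilde\theta$. Subtracting the two equations and using (12) gives
$$|\theta'(p_\theta(x))-\tilde\theta'(p_{\tilde\theta}(x))|\le K(|a-\tilde a|+\varepsilon).$$
Since $\tilde\theta'$ is Lipschitz, (6) follows. ∎

**Proof of Proposition 6(a).** Let $\eta=\max\{w,T^{-1/4}\}$. By the choice of $w_0$ and $T_0$, we can make $\eta$ smaller than any given constant. Let $\bar p$ be the price $P^*(0)$ under $\theta=0$, and consider
$$\theta_s(p)=s(p-\bar p),\qquad |s|\le\eta.$$
These functions lie in $\Theta$. By (5), all their optimal prices lie within $K\eta$ of $\bar p$. Hence (6) applies with $\varepsilon\le K\eta|s-\tilde s|$. For small $\eta$ it gives
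$$|s-\tilde s|\le K|a_{\theta_s}(x)-a_{\theta_{\tilde s}}(x)|\qquad\text{for all }x.$$
Let $\hat s_t$ be the smallest minimizer of $s\mapsto|a_t-a_{\theta_s}(x_t)|$ on $[-\eta,\eta]$. The triangle inequality gives $|\hat s_t-s|\le K|a_t-a_{\theta_s}(x_t)|$.

We use the van Trees inequality (Gill and Levit 1995). Suppose that $s$ has a continuously differentiable prior density on an interval, vanishing at the endpoints, with Fisher information $I_0$. Suppose that the likelihood is smooth in $s$, with a mean-zero score and Fisher information $I(s)$. Then every estimator has Bayes mean squared error at least $1/(I_0+\mathbb EI(s))$.

Take the prior density $\eta^{-1}\cos^2(\pi s/(2\eta))$, for which $I_0=\pi^2/\eta^2$. Let $\bar{\mathcal L}$ be the prior mean of $\mathcal L_{\theta_s}$. Given the past, $\log D_j$ is normal with variance one and mean $-p_j-\frac12+s(p_j-\bar p)$. The information available in period $t$ therefore satisfies
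$$\mathbb EI(s)=\sum_{j<t}\mathbb E(p_j-\bar p)^2\le2\bar{\mathcal L}+K(t-1)\eta^2.$$
Consequently,
$$K\bar{\mathcal L}\ge\sum_{t=1}^T\frac1{\eta^{-2}+\bar{\mathcal L}+(t-1)\eta^2}\ge\eta^{-2}\log\Big(1+\frac{T\eta^4}{1+\eta^2\bar{\mathcal L}}\Big).$$

With $z=\eta^2\bar{\mathcal L}$, this implies $Kz\ge\log(1+T\eta^4)-z$. Thus $\bar{\mathcal L}\ge\eta^{-2}\log(1+T\eta^4)/K$. For either value of $\eta$, the right side is at least $\mathcal R_1(T)/K$, because $T\eta^4\ge1$. ∎

**Proof of Proposition 6(b).** Let $a^0=(p^0,y^0)$ be the optimal rule under $\theta=0$, and define $X$ and good periods by that model. Let $H=(w/T)^{1/(2\beta+1)}$. This is small for $T\ge T_0$, and $w/H=(Tw^{2\beta})^{1/(2\beta+1)}$.

If $K_1$ is large, then by Lemma 3 the interval $p^0(X)$ contains $L\ge\max\{1,w/(KH)\}$ disjoint intervals $(z_j-H,z_j+H)$. The sets
$$X_j=\{x\in X:|p^0(x)-z_j|\le H/4\}$$
are disjoint. Each has length at least $H/(Kw)$, and hence at least $1/(KL)$.

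Fix a smooth function $\varphi$ supported in $(-1,1)$ with $\varphi'=1$ on $[-1/2,1/2]$. For $\sigma\in\{0,1\}^L$ and a small constant $\kappa$, let
$$\theta_\sigma(p)=\kappa H^\beta\sum_j\sigma_j\,\varphi\big((p-z_j)/H\big).$$
Until $\kappa$ is fixed, $K$ does not depend on it. We use $\sigma$ as a subscript in place of $\theta_\sigma$, and write $\sigma^j$ for $\sigma$ with coordinate $j$ flipped.

*Separation.* For small $\kappa$, we have $\theta_\sigma\in\Theta$. Since $\beta\ge2$, (5) gives
$$|a_\sigma(x)-a^0(x)|\le K\kappa H^{\beta-1}\le\min\{H/4,\,q_1/8\}.$$
So $|p_\sigma(x)-z_j|\le H/2$ on $X_j$. Apply (6) with $\varepsilon\le K\kappa H^\beta$. As $H$ is small,
$$|a_\sigma(x)-a_{\sigma^j}(x)|\ge\kappa H^{\beta-1}/K\qquad\text{for }x\in X_j.\tag{14}$$
In a bad period $|a_t-a_\sigma(x_t)|\ge q_1/8$, so
$$\sum_t\mathbb P_\sigma\{t\text{ is bad}\}\le K\mathcal L_\sigma.\tag{15}$$

*Information.* Log-demands are normal and the bumps have disjoint supports. By the chain rule, the laws of the $T$-period history satisfy
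$$\sum_j\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\le K\kappa^2TH^{2\beta}=K\kappa^2w/H\le K\kappa^2L.$$
Let $d_{\sigma,j}$ be the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^j}$. By the inequalities of Pinsker and Jensen, we can fix $\kappa$ so that $L^{-1}\sum_jd_{\sigma,j}\le1/2$ for every $\sigma$.

*Overlap.* Consider the measure whose density is the minimum of the densities under $\sigma$ and $\sigma^j$. On histories that end with the decision of period $t-1$, it gives the event that this period is good a mass of at least
$$1-d_{\sigma,j}-\mathbb P_\sigma\{t-1\text{ is bad}\}.$$
After a good period, $x_t$ has conditional density at least $1/M$ on $X_j$ under both models. The policy then chooses $a_t$ by the same rule under both. With (14), this yields
$$\sum_{\omega\in\{\sigma,\sigma^j\}}\mathbb E_\omega\Big[\mathbb 1\{x_t\in X_j\}\,|a_t-a_\omega(x_t)|^2\Big]\ge\frac{H^{2\beta-2}}{KL}\Big(1-d_{\sigma,j}-\mathbb P_\sigma\{t-1\text{ is bad}\}\Big).$$

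Sum over $j$ and $2\le t\le T$, and average over $\sigma$. Let $\bar{\mathcal L}$ be the average of $\mathcal L_\sigma$. The sets $X_j$ are disjoint, so (15) gives
$$2\bar{\mathcal L}\ge\frac{H^{2\beta-2}}K\Big(\frac{T-1}2-K\bar{\mathcal L}\Big).$$
Since $H\le1$, we conclude that $\bar{\mathcal L}\ge TH^{2\beta-2}/K=\mathcal R_2(T)/K$. ∎

## Appendix C: Verification of Example 1

Formulas (7) and (8), the construction of $y_v$, and the formula for $Q_{v,m}'$ were derived without Assumption 1(v), so we may use them here.

**(a)** We have
$$Q_{v,m}'(p)=\lambda'(p)\big[\psi(p)-\chi(p)\big],\qquad \chi(p)=\mathbb E\big[\epsilon\,u_v(y_v(p,m)-D(p))\big].$$
The function $d\mapsto\max_{y\in\mathcal Y}\{\mathbb EU_v(y-d\epsilon-\epsilon')-my\}$ is concave, and its derivative at $d=\lambda(p)$ is $-\chi(p)$. Hence $\chi$ is nonincreasing in $p$.

Clearly $\chi\le b+w$. Given $\epsilon'$, both factors in the expectation defining $\chi$ are nondecreasing in $\epsilon$. Their conditional covariance is therefore nonnegative, and
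$$\chi(p)\ge\mathbb Eu_v(y_v(p,m)-D(p))=m\ge0.$$
Thus the continuous function $\psi-\chi$ changes sign inside $\mathcal P$ and has difference quotients at least $\kappa$. Condition (v) holds when $M\ge\kappa^{-2}$.

**(b)** Let $G_0(p,y)=p\lambda(p)-\mathbb E\ell(y-D(p))$. By (7), the first and second derivatives of $G_v-G_0$ are $O(w)$, and the second derivatives of $G_0$ are Lipschitz in $y$. By (8), $y_v(p,m)$ is within $O(w)$ of the maximizer of $G_0(p,\cdot)$. At the point $(p,y_v(p,m))$,
$$Q_{v,m}'=\partial_pG_v,\qquad Q_{v,m}''=\partial_{pp}G_v-(\partial_{py}G_v)^2/\partial_{yy}G_v.$$
These differ from $Q_0'$ and $Q_0''$ by $O(w)$, uniformly in $v$ and $m$. For small $w$, the function $Q_{v,m}$ therefore has an interior maximizer and satisfies $Q_{v,m}''\le-\kappa/2$. This gives (v).

**(c)** Let $\Phi$ be the standard normal distribution function. For $\xi>0$,
$$F(p,\xi)=\Phi\big(\log\xi+p-\theta(p)+\tfrac12\big).$$
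For all $p$ and $\theta$ at once, choose $y^l>0$ so small that $(h+b)F(p,y^l)\le b-\bar w$. Choose $y^\circ$ so large that $(h+b)F(p,y^\circ)\ge b+h/2$. Then choose $y^h$ so large that $\bar w\lambda(p)/(y^h-y^\circ)\le h/2$. This gives (iv).

Conditions (i)–(iii) hold for large $M$, by the formula for $F$, the Gaussian decay of $\Phi'$, and the bound $1-\theta'\ge3/4$.

Finally, $\psi(p)=p-1/(1-\theta'(p))$, and $|\theta'|,|\theta''|\le1/4$. Hence $\psi'\ge5/9$, $\psi(1/2)<0$ and $\psi(2+2b)>2b>b+w$. Since $\lambda'$ is negative and bounded away from zero, part (a) gives (v). ∎
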